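\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the $\mathcal O(1/T)$ Convergence of Distributed Gradient Methods under Bounded Time-Varying Delays, for Convex Problems with Finitely Many Directions of Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
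\maketitle

\begin{abstract}
We study the consensus-based gradient method for minimizing a sum of convex functions over a fixed network with doubly stochastic weights. Its standard rate is $1/\sqrt T$, and faster rates usually call for dual variables, smoothness, or a growth condition. We show that on a large class of problems a change of stepsize is enough. Suppose that finitely many directions $u$ describe the problem: the feasible set is a polytope with these normals, and the generalized Hessians of the local functions are nonnegative combinations of the matrices $uu^T$. This covers all scalar problems, linear models with arbitrary convex losses, and maxima of affine functions. With a stepsize proportional to $(1-t/T)^2$, the estimate of every node at time $T$ has error $\mathcal O(1/T)$, under arbitrary bounded delays that vary across links and over time. The bound depends on the directions through a single factor. This factor is $1$ for scalar problems and $\mathcal O(d^{3/2})$ for diagonally dominant Hessians on a box, while our general estimate of it is exponential in the dimension $d$. For the continuous-time method with at least two nodes we prove a converse: no stepsize improves the worst-case order $1/T$, and for any infinite spanning set of directions no stepsize achieves worst-case error $o(1/\sqrt T)$.
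\end{abstract}

\section{Introduction}

Many learning and estimation tasks ask a network of processors to minimize a sum of convex functions, each stored at one node. The simplest method for this task lets every node average its estimate with those of its neighbors and follow its own gradient \cite{NO09,NOP10}. A node keeps one vector, and it can use whatever messages have reached it so far. This makes the method attractive when links are slow or irregular.

Its weakness is speed. The standard guarantee for nonsmooth convex problems is $1/\sqrt T$ up to a logarithm, as it is for dual averaging \cite{DAW12}. Even for smooth problems, stepsizes of the form $c/t^p$ cannot improve on $T^{-2/3}$ in the worst case \cite{JXM14}. Faster rates have been obtained mainly in three ways.

\begin{enumerate}
\item \emph{Dual variables.} Primal--dual methods reach error $\mathcal O(1/T)$ after $T$ communication rounds \cite{LLZ20,SBBLM18}. They use synchronous rounds and solve a local subproblem in each round. Constant delays can be accommodated in primal--dual dynamics by a scattering transformation \cite{HCIL18}.
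\item \emph{Smoothness.} With Lipschitz gradients, a correction term removes the bias of a constant stepsize \cite{SLWY15}. If the functions are also strongly convex, linear rates are available under heterogeneous delays \cite{EHM21}.
\item \emph{Growth conditions.} Subgradient methods accelerate when the objective grows quickly away from its minimizers \cite{G77,YL18}. The guarantees depend on a growth constant, which may be arbitrarily small even in one dimension.
\end{enumerate}

The work closest to ours is that of Doan, Beck and Srikant \cite{DBS17}, who analyze the plain method in continuous time when all links have the same constant delay $\tau$. For a consensus gain $\beta<\ln(1/\sigma_2)/\tau$, they obtain the rate
$\mathcal O\big(n\tau^3\ln T/((1-\sigma_2e^{\beta\tau})^2\sqrt T)\big)$
for time-averaged estimates. Here $n$ is the number of nodes and $\sigma_2$ is the second singular value of the weight matrix. They leave heterogeneous and time-varying delays open. We ask how fast this same algorithm can be under such delays when only its stepsize is redesigned.

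\textbf{Main Contributions.} We show that the answer depends on the set $\U$ of directions in which the objectives and constraints are allowed to bend (Assumption \ref{as:curv}). Throughout, the weights are fixed, irreducible and doubly stochastic, and the delays are at most $\tau$.

If $\U$ is finite, every stepsize proportional to $(1-t/T)^2$ gives error $\mathcal O(1/T)$ at every node at time $T$ (Theorem \ref{th:upper}). We need no smoothness, growth condition, time averaging, or restriction on $\beta$. With a tuned initial stepsize and $\beta\ge1/\tau$, the rate is
\[
\mathcal O\Big(\frac{\kappa\, n\tau}{(1-\sigma_2)\,T}\Big),
\]
where $\kappa$ depends only on $\U$. In the scalar setting, which occupies the body of \cite{DBS17}, the curvature assumption always holds and $\kappa=1$. In general our bound on $\kappa$ is exponential in the dimension. The same result holds in discrete time.

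We then prove lower bounds for the continuous-time algorithm, for every stepsize and every network with $n\ge2$ (Theorem \ref{th:lower}). They give a dichotomy for spanning sets $\U$. The best worst-case error is $\Theta(1/T)$ if $\U$ is finite, and it is not $o(1/\sqrt T)$ if $\U$ is infinite. For finite $\U$ in dimensions one and two, the bounds agree up to absolute constants once $T$ exceeds an explicit threshold.

To our knowledge, the upper bound is new even for one node and no delay, where its discrete form concerns the projected subgradient method. Horizon-dependent stepsizes are known to give the last iterate the optimal rate $1/\sqrt T$ on general convex problems \cite{ZG23,DCMM23}; see \cite{WYDW26} for last iterates of decentralized stochastic methods. We borrow two ideas from other areas. The convex set in Definition \ref{def:fence} comes from the theory of reflected processes in polyhedra \cite{DI91,K96}. Our way of correcting a Lyapunov function at each node follows the perturbed test function method \cite{E89}.

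Section \ref{sec:form} states the problem and Section \ref{sec:alg} the algorithm. Section \ref{sec:results} presents the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:concl} discusses what remains open. The appendix treats discrete time and equal Lipschitz constants.

\begin{notation}
Norms are Euclidean. We write $\partial f$ for the subdifferential, $f^{\sharp}$ for the convex conjugate, $N_\X(x)$ for the normal cone, and $P_\X$ for the projection onto $\X$. The vector of ones is $\one$, and $e_k$ is a standard basis vector.
\end{notation}

\section{Problem Formulation}\label{sec:form}

Node $i\in\{1,\dots,n\}$ knows a function $f_i:\R^d\to\R$, and all nodes know a nonempty compact convex set $\X$. They wish to solve
\begin{equation}\label{eq:prob}
\text{minimize } f(x)=\sum_{i=1}^n f_i(x)\quad\text{over } x\in\X .
\end{equation}
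We fix a solution $x^*$ and write $f^*=f(x^*)$.

\begin{assumption}\label{as:conv}
Each $f_i$ is convex, and its subgradients at points of $\X$ have norm at most $C_i$. We set $C=\sum_iC_i>0$.
\end{assumption}

Our guiding example is regression, where $f_i(x)=\varphi_i(\ip{c_i}{x})$ for a feature vector $c_i$ and a convex loss $\varphi_i$. The loss may have kinks, flat pieces, and arbitrarily large curvature, but $f_i$ bends only in the direction $c_i$. The next assumption isolates this property. A \emph{direction set} is a set $\U=-\U$ of unit vectors that spans $\R^d$.

\begin{assumption}\label{as:curv}
For a given direction set $\U$:
\begin{itemize}
\item[(a)] $\X$ is defined by finitely many inequalities $\ip ux\le c_u$ with $u\in\U$;
\item[(b)] each $f_i$ is a pointwise limit on $\X$ of $C^2$ functions whose Hessians, at every point of $\X$, are nonnegative combinations of the matrices $uu^T$, $u\in\U$.
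\end{itemize}
\end{assumption}

The coefficients in (b) may vary from point to point and need not be bounded above or away from zero. The set $\U$ enters our bounds through the following object.

\begin{definition}\label{def:fence}
A \emph{fence} for $\U$ is a nonempty compact convex set $B\subset\R^d$ such that, for every $v\in\R^d$, every maximizer $b$ of $\ip v\cdot$ over $B$, and every $u\in\U$,
\begin{equation}\label{eq:fence}
\ip uv>0\quad\Longrightarrow\quad \ip ub\ge1 .
\end{equation}
Its \emph{radius} is $\kappa=\max_{b\in B}\|b\|$.
\end{definition}

\begin{proposition}\label{pr:fence}
Every fence contains the unit ball. Moreover:
\begin{itemize}
\item[(a)] $\{\pm e_k\}$ has a fence of radius $\sqrt d$.
\item[(b)] $\{\pm e_k\}\cup\{(\pm e_k\pm e_l)/\sqrt2:k\ne l\}$ has a fence of radius at most $\sqrt2\,d^{3/2}$.
\item[(c)] Every finite direction set $\U$ has a fence of radius at most $2(3/\vartheta)^{d-1}$. Here $\vartheta\in(0,1]$ is the smallest nonzero distance from an element of $\U$ to the span of a subset of $\U$.
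\end{itemize}
\end{proposition}

Part (c) is essentially known \cite{DI91,K96}. We include its proof for completeness.

\section{Distributed Gradient Methods under Time-Varying Delays}\label{sec:alg}

Node $i$ gives weight $a_{ij}\ge0$ to node $j$, with $a_{ij}=0$ if $j\ne i$ is not a neighbor. At time $t$ it has access to the old value $x_j(t-\tau_{ij}(t))$. A \emph{stepsize} is any nonnegative integrable function $\alpha$ on $[0,T]$, and $\beta>0$ is the consensus gain.

\medskip
\noindent\textbf{Algorithm 1: Distributed gradient method with time-varying delays.}
\begin{enumerate}
\item \emph{Initialize.} Node $i$ has a continuous history $x_i:[-\tau,0]\to\X$.
\item \emph{Iterate.} For $t\in[0,T]$, node $i$ keeps $x_i(t)\in\X$ and follows
\begin{equation}\label{eq:alg}
\dot x_i(t)=\beta\sum_{j=1}^na_{ij}\big(x_j(t-\tau_{ij}(t))-x_i(t)\big)-\alpha(t)g_i(t)-\nu_i(t),
\end{equation}
where $g_i(t)\in\partial f_i(x_i(t))$ and $\nu_i(t)\in N_\X(x_i(t))$.
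\end{enumerate}

A \emph{trajectory} is absolutely continuous on $[0,T]$ and satisfies \eqref{eq:alg} almost everywhere. Projecting a vector onto the tangent cone subtracts a normal vector, so \eqref{eq:alg} includes the projected dynamics of \cite{DBS17}. Our bounds apply to every trajectory. For the constant delays used in the lower bounds, existence follows from the theory of maximal monotone operators \cite{B73}.

\begin{assumption}\label{as:net}
The matrix $\A=(a_{ij})$ is irreducible and doubly stochastic. The delays are measurable functions with $0\le\tau_{ij}(t)\le\tau$. All initial histories lie within distance $R>0$ of $x^*$.
\end{assumption}

The delays may be discontinuous, and the nodes need not know them. Let $H_{ij}$ be the expected time for the Markov chain $\A$ to reach $j$ from $i$, with $H_{ii}=0$. Define
\[
H=1+\max_{i,j}H_{ij},\qquad \Delta=\frac1\beta+\tau,\qquad M=\frac{HC}{n}.
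\]
The mean return time to each state is $n$, so conditioning on the first step gives, for $\Hb=(H_{ij})$,
\begin{equation}\label{eq:hit}
(\I-\A)\Hb=\one\one^T-n\I .
\end{equation}
The diagonal entries show that $H\ge n$. If $n\ge2$ and $\sigma_2<1$, put $\Z=\sum_{k\ge0}(\A^k-\one\one^T/n)$. Then $H_{ij}=n(Z_{jj}-Z_{ij})$ \cite[Ch.~2]{AF02} and $\|\Z\|\le1/(1-\sigma_2)$, so $H\le 2n/(1-\sigma_2)$.

\section{Convergence Results}\label{sec:results}

In the usual analysis, a stepsize $\alpha$ makes the nodes disagree by $\mathcal O(\alpha)$, and this disagreement is charged to the objective at all times. Balancing it against $1/(\alpha T)$ gives $1/\sqrt T$. We show that when $\U$ is finite, the disagreement can be absorbed by a margin of width $\mathcal O(\alpha)$ around a sublevel set of $f$. The objective is charged only for shrinking this margin, at a total cost proportional to $\int\dot\alpha^2/\alpha$. For a quadratic stepsize this integral is $\mathcal O(1/T)$.

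We first construct the Lyapunov function. Let $\U$ be finite, and let $B$ be a fence of radius $\kappa$ with support function $s_B$. By Proposition \ref{pr:fence}, $\|v\|\le s_B(v)\le\kappa\|v\|$. In the analysis we replace $f_i$ by $x\mapsto\min_{q\in\X}\{f_i(q)+C_i\|x-q\|\}$. This convex function has the same values on $\X$, retains all subgradients at points of $\X$, and is $C_i$-Lipschitz on $\R^d$. Let $f_0$ be the indicator function of $\X$.

Consider tuples $y=(y_0,\dots,y_n)$ with $f_j^\sharp(y_j)<\infty$ for all $j$, so that $\|y_j\|\le C_j$ for $j\ge1$. Put
\[
v=\sum_{j=0}^ny_j,\qquad \bar y=\frac1n\sum_{j=1}^ny_j,\qquad
\ell_y(x)=\ip vx-\sum_{j=0}^nf_j^\sharp(y_j),\qquad
p_i=-\frac1n\sum_{j=1}^nH_{ij}y_j .
\]
The affine function $\ell_y$ lies below $f$ on $\X$. The vector $p_i$ depends on neither $y_0$ nor $y_i$. By \eqref{eq:hit} and $H\ge n$,
\begin{equation}\label{eq:p}
p_i-\sum_ja_{ij}p_j=y_i-\bar y,\qquad \|p_i\|\le M-C_i .
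\end{equation}
Fix $\eta_0>0$. For $t\in[0,T]$ let $r(t)=1-t/T$ and
\[
\eta(t)=\eta_0r(t)^2,\qquad \rho(t)=\frac{\eta_0T\,r(t)^3}{6n\Delta},\qquad
\varepsilon(t)=\frac{n\Delta}{T}\Big(\frac{3R^2}{\eta_0}+37\kappa^2M^2\eta_0\,\frac tT\Big).
\]
For $t<0$ these functions keep their values at $0$. Finally, define
\begin{align*}
W_i(t,y)&=\eta(t)\big(\ip v{p_i}-2Ms_B(v)\big)-\tfrac12\rho(t)\|v\|^2-\varepsilon(t),\\
\Phi_i(t,x,y)&=\ell_y(x)-f^*+W_i(t,y).
\end{align*}
The Lyapunov function of node $i$ is $V_i(t)=\max_y\Phi_i(t,x_i(t),y)$. Its main property is the following.

\begin{lemma}\label{le:key}
Let Assumptions \ref{as:conv}--\ref{as:net} hold with $\U$ finite, and let $t<T$ and $x\in\X$. Then $\Phi_i(t,x,\cdot)$ attains its maximum, and every maximizer $y$ satisfies:
\begin{itemize}
\item[(1)] $\ip v\nu\ge0$ for all $\nu\in N_\X(x)$;
\item[(2)] $\|v\|^2\le n\ip v{\bar y}$, and hence $\|v\|\le C$;
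\item[(3)] $\ip vg\ge\ip v{y_i}$ whenever $g\in\partial f_i(x')$, $x'\in\X$ and $\|x'-x\|\le\eta(t)C_i$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch]
Optimality makes $y_i$ a subgradient of $f_i$ at some $q\in\X$. The fence forces $\ip u{x-q}$ to be positive whenever $\ip uv$ is, despite the offset $\eta p_i$. Every matrix $uu^T$ then contributes with the same sign to the change in $\ip v{\nabla f_i}$ between $q$ and $x$. See Section \ref{ss:key}.
\end{proof}

No error term appears in (3). This is what yields the faster rate.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:conv}--\ref{as:net} hold with $\U$ finite, and let $\kappa$ be the radius of a fence for $\U$. For any $\beta,T,\eta_0>0$, run Algorithm 1 with
\[
\alpha(t)=\beta\eta_0\,(1-t/T)^2 .
\]
Then every node $i$ satisfies
\begin{equation}\label{eq:main}
f(x_i(T))-f^*\le\frac{n\Delta}{T}\Big(\frac{3R^2}{\eta_0}+37\kappa^2M^2\eta_0\Big).
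\end{equation}
In particular, $\eta_0=R/(3\kappa M)$ gives
\begin{equation}\label{eq:tuned}
f(x_i(T))-f^*\le 22\,\kappa\,CR\,\frac{H\Delta}{T}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:p}, averaging the offsets $p_j$ over the neighbors replaces the local slope $y_i$ with the global slope $\bar y$. The resulting decrease pays for the variation of $W_j$ over any delay up to $\tau$. So the $V_i$ satisfy a delayed averaging inequality and stay nonpositive. See Section \ref{ss:upper}.
\end{proof}

\begin{remark}
The order $1/T$ requires no knowledge of $\U$, $\A$, $\tau$, $C$ or $R$. Knowledge of the horizon can also be avoided. Use the schedule on consecutive intervals of lengths $1,2,4,\dots$, and let each node store its estimate from the end of the last completed interval. At time $t\ge1$ that interval has length at least $t/4$. The stored estimate therefore satisfies \eqref{eq:main} with $T=t/4$ and $R$ equal to the diameter of $\X$.
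\end{remark}

The next theorem limits what any stepsize can achieve. It needs only linear objectives and a constant delay.

\begin{theorem}\label{th:lower}
Let $n\ge2$, let $\A$ be irreducible and doubly stochastic, and let all delays equal $\tau\ge0$. Fix $\beta,C,R,T>0$ and put $\Lambda=1+4T/(H\Delta)$. Below, an instance has linear $f_i$ and zero initial histories, and satisfies Assumptions \ref{as:conv}--\ref{as:net} with the given $C$ and $R$.
\begin{itemize}
\item[(a)] Let $d=1$. For every stepsize there is an instance on which Algorithm 1 has
\[
\max_j f(x_j(T))-f^*\ge\frac{CR}{14\Lambda}.
\]
\item[(b)] Let $d\ge2$, and let $\U$ contain two vectors at angle $2\arctan\theta$, where $0<\theta\le1$. There is an instance on which, for every stepsize, Algorithm 1 has
\[
\max_j f(x_j(T))-f^*\ge\frac{CR}{3}\min\Big\{\theta,\frac1{2\theta\Lambda}\Big\}.
\]
The same holds for time averages over $[0,T]$ with nonnegative weights common to all nodes.
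\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
For (b), two nodes pull in almost opposite directions across a thin rhombus. Progress along the rhombus is at most a small multiple of the force they exchange across it. That force is limited by the width of the rhombus and by the network, however large the stepsize is. See Section \ref{ss:lower}.
\end{proof}

Fix $\A,\beta,\tau,C,R$. Let $E_T(\U)$ be the infimum over stepsizes of the supremum of $\max_jf(x_j(T))-f^*$, where the supremum is over all problems, delays and trajectories of Algorithm 1 that satisfy Assumptions \ref{as:conv}--\ref{as:net}.

\begin{corollary}\label{co:dich}
Let $n\ge2$ and let $\U$ be a direction set.
\begin{itemize}
\item[(a)] If $\U$ is finite, then $E_T(\U)=\Theta(1/T)$ as $T\to\infty$.
\item[(b)] If $\U$ is infinite, then $\limsup_{T\to\infty}\sqrt T\,E_T(\U)>0$. If $\U$ is the whole unit sphere and $d\ge2$, then $E_T(\U)\ge CR/(3\sqrt{2\Lambda})$ for every $T$.
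\item[(c)] If $d=1$ and $T\ge H\Delta$, then $E_T(\U)$ lies between $1/70$ and $22$ times $CRH\Delta/T$.
\item[(d)] Let $d=2$, and let $\U$ be finite with smallest angle $2\arctan\theta$. If $T\ge H\Delta/\theta^2$, then $E_T(\U)$ lies between $1/30$ and $132$ times $CRH\Delta/(\theta T)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from the two theorems and Proposition \ref{pr:fence}. An infinite $\U$ contains pairs with arbitrarily small $\theta>0$. For each such pair choose $T$ so that $2\theta^2\Lambda=1$; on the whole sphere, choose $\theta$ instead. This proves (b). In (c) and (d) we have $\Lambda\le5T/(H\Delta)$. For (c) use $\kappa=1$. For (d), $1/(2\theta\Lambda)\le\theta$, and $\vartheta=2\theta/(1+\theta^2)\ge\theta$ gives $\kappa\le6/\theta$.
\end{proof}

\section{Examples}\label{sec:ex}

Assumption \ref{as:curv} is preserved by adding affine functions, and by summing functions if we take the union of their direction sets. Any polytope $\X$ is allowed once its normals are added to $\U$. The following families can therefore be combined.

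\subsection{Scalar problems and linear models}
If $\varphi:\R\to\R$ is convex, then mollifying $\varphi$ shows that $\varphi(\ip cx)$ needs only the directions $\pm c/\|c\|$. Every scalar problem is thus covered with $\kappa=1$. Examples are quantile estimation and the dual of allocating a single resource.

In higher dimensions we obtain least squares, which is the example of \cite{DBS17}, as well as least absolute deviations, logistic regression, support vector machines, and $\ell_1$ penalties. For fixed features and constraint normals, the labels and losses affect \eqref{eq:tuned} only through $C$ and $R$. The factor $\kappa$ can be very large when features are nearly linearly dependent.

\subsection{Maxima and softmax losses}
The Hessian of $\delta\ln\sum_k\exp((\ip{c_k}x+b_k)/\delta)$ is
\[
\frac1{2\delta}\sum_{k,l}\pi_k\pi_l(c_k-c_l)(c_k-c_l)^T,
\]
where $\pi_k$ are the softmax weights. This function and its limit $\max_k(\ip{c_k}x+b_k)$ therefore need only the directions of the differences $c_k-c_l$, whatever the offsets $b_k$. This includes multiclass logistic and hinge losses.

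\subsection{Diagonally dominant and submodular problems}
A symmetric matrix with $Q_{kk}\ge\sum_{l\ne k}|Q_{kl}|$ for all $k$ is a nonnegative combination of the matrices $e_ke_k^T$ and $(e_k\pm e_l)(e_k\pm e_l)^T$. Functions with such Hessians fall under Proposition \ref{pr:fence}(b). So do convex losses on differences of coordinates, as in ranking and total variation.

The Lov\'asz extension of a submodular function is also included. It is convex and piecewise linear, and its gradient jumps only across hyperplanes normal to some $e_k-e_l$, so its mollifications have Hessians of the required form. On a box, \eqref{eq:tuned} bounds the error for all these problems by $32\,d^{3/2}CRH\Delta/T$.

\section{Proofs of Main Results}\label{sec:proofs}

We begin with two lemmas. The first is the only step of the upper bound that uses Assumption \ref{as:curv}(b).

\begin{lemma}\label{le:mono}
Let Assumptions \ref{as:conv} and \ref{as:curv} hold with $\U$ finite. Let $x,q\in\X$ and $v\in\R^d$. Suppose that $\ip u{x-q}>0$ for every $u\in\U$ with $\ip uv>0$. Then:
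\begin{itemize}
\item[(a)] $\ip v\nu\ge0\ge\ip v{\nu'}$ for all $\nu\in N_\X(x)$ and $\nu'\in N_\X(q)$;
\item[(b)] $\ip vg\ge\ip v{g'}$ for all $g\in\partial f_i(x)$ and $g'\in\partial f_i(q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a constraint of $\X$ with normal $u$. If $\ip uv>0$, then $\ip uq<\ip ux\le c_u$. If $\ip uv<0$, the hypothesis applied to $-u$ gives $\ip ux<\ip uq\le c_u$. Hence $q+sv$ and $x-sv$ belong to $\X$ for small $s>0$, which proves (a).

Put $z=x-q-sv$. Since $\U$ is finite, for small $s$ we have $\ip uv\ip uz\ge0$ for all $u\in\U$. The parallelogram with vertices $q$, $q+sv$, $x-sv$, $x$ lies in $\X$. Each approximating function $\tilde f$ in Assumption \ref{as:curv}(b) therefore satisfies
\[
\tilde f(x)-\tilde f(x-sv)-\tilde f(q+sv)+\tilde f(q)
=s\int_0^1\!\!\int_0^1 v^T\nabla^2\tilde f(q+\lambda sv+\mu z)\,z\;d\lambda\,d\mu\ge0 .
\]
Passing to the limit and using the subgradient inequality, we obtain
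\[
s\ip gv\ge f_i(x)-f_i(x-sv)\ge f_i(q+sv)-f_i(q)\ge s\ip{g'}v .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:max}
Let $V_1,\dots,V_n$ be nonpositive on $[-\tau,0]$ and absolutely continuous on $[0,T']$. Suppose that almost everywhere
\begin{equation}\label{eq:sub}
\dot V_i(t)\le\beta\sum_ja_{ij}\big(V_j(t-\tau_{ij}(t))-V_i(t)\big).
\end{equation}
Then all $V_i$ are nonpositive on $[0,T']$.
\end{lemma}

\begin{proof}
Let $m$ be the largest value of $\max\{0,V_i(t)\}$ over all $i$ and $t\in[0,T']$. Then $\dot V_i\le\beta(m-V_i)$, so $V_i(t)\le(1-e^{-\beta T'})m$. This forces $m=0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:fence}}

The point $b$ of least norm in a fence maximizes $\ip{-b}\cdot$ over the fence. If $b\ne0$, some $u\in\U$ has $\ip u{-b}>0$, which contradicts \eqref{eq:fence}. So $0\in B$. Every boundary point maximizes a nonzero linear function, and so has norm at least $1$ by \eqref{eq:fence}. Hence $B$ contains the unit ball.

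For (a), let $B=[-1,1]^d$. For (b), let $B$ be the convex hull of all signed permutations of $\sqrt2\,(1,2,\dots,d)$. In both cases every vertex $b$ has $|\ip ub|\ge1$, and the vertex set is invariant under reflection in $u^\perp$, for every $u\in\U$. Suppose that a vertex $b$ maximizes $\ip v\cdot$ and that $\ip uv>0$. Comparing $b$ with its reflection gives $\ip ub\ge0$, and therefore $\ip ub\ge1$. Every maximizer is a convex combination of maximizing vertices, so \eqref{eq:fence} holds.

For (c), let $\mathcal S$ consist of $\R^d$ and all intersections of hyperplanes $u^\perp$, $u\in\U$. For $S\in\mathcal S$ and $u\in\U$, the number $\|P_Su\|$ is either zero or at least $\vartheta$. Put
\[
c_d=0,\qquad c_{d-1}=1,\qquad c_{m-1}=\sqrt2\,(1+c_m)/\vartheta\quad(1\le m<d).
\]
Then $c_0>c_1>\dots>c_d$. Since $1+c_{m-1}\le3(1+c_m)/\vartheta$, we have $c_0\le2(3/\vartheta)^{d-1}$. Define
\[
B=\big\{b:\ \|P_Sb\|^2\le c_0^2-c_{\dim S}^2\ \text{ for all }S\in\mathcal S\big\}.
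\]
Its radius is at most $c_0$. The constraint for $S=\{0\}$ is vacuous, and the others hold strictly at the origin. Thus, if $b$ maximizes $\ip v\cdot$, then $v$ is a nonnegative combination of the vectors $P_Sb$ over active constraints.

Suppose that $\ip uv>0$. Then some active $S$, of dimension $m\ge1$, has $\ip u{P_Sb}>0$. The subspace $S'=S\cap u^\perp$ belongs to $\mathcal S$ and has dimension $m-1$. Consequently
\[
\frac{\ip u{P_Sb}^2}{\|P_Su\|^2}=\|P_Sb\|^2-\|P_{S'}b\|^2\ge c_{m-1}^2-c_m^2,
\qquad \|b-P_Sb\|^2\le c_m^2 .
\]
It follows that $\ip ub\ge\|P_Su\|(c_{m-1}^2-c_m^2)^{1/2}-c_m$. For $m=d$ the right side equals $1$. For $m<d$ it is at least $1$, because $c_{m-1}^2-c_m^2\ge(1+c_m)^2/\vartheta^2$. \qed

\subsection{Proof of Lemma \ref{le:key}}\label{ss:key}

Write $\eta=\eta(t)>0$ and $\rho=\rho(t)>0$. By \eqref{eq:p} and $\|v\|\le s_B(v)\le\kappa\|v\|$,
\begin{equation}\label{eq:bracket}
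-3\kappa M\|v\|\le\ip v{p_j}-2Ms_B(v)\le0\qquad\text{for every node }j .
\end{equation}
Hence $\Phi_i\le f(x)-f^*-\rho\|v\|^2/2$. The vectors $y_1,\dots,y_n$ are bounded and $\Phi_i$ is upper semicontinuous in $y$, so the maximum is attained.

Fix a maximizer and vary only the pair $(y_0,y_i)$. Since $p_i$ does not depend on this pair, $\Phi_i$ is concave in it. The function $2M\eta s_B(v)+\rho\|v\|^2/2$ is finite everywhere, so the sum and chain rules for subdifferentials apply. They give a point $b\in\partial s_B(v)$ such that
\begin{equation}\label{eq:q}
q:=x+\eta p_i-2M\eta b-\rho v\ \in\ \partial f_0^\sharp(y_0)\cap\partial f_i^\sharp(y_i).
\end{equation}
Equivalently, $q\in\X$, $y_0\in N_\X(q)$ and $y_i\in\partial f_i(q)$. The point $b$ maximizes $\ip v\cdot$ over $B$.

Let $x'$ be as in (3), and let $u\in\U$ satisfy $\ip uv>0$. By \eqref{eq:fence} and \eqref{eq:p},
\begin{equation}\label{eq:margin}
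\ip u{x'-q}\ge2M\eta+\rho\ip uv-\eta\|p_i\|-\eta C_i\ge M\eta+\rho\ip uv>0 .
\end{equation}
So Lemma \ref{le:mono} applies to $x'$, $q$ and $v$, and its part (b) gives (3). Its part (a), with $x'=x$, gives (1) and $\ip v{y_0}\le0$. Since $v=y_0+n\bar y$ and $\|n\bar y\|\le C$, we obtain (2). \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{ss:upper}

\emph{Step 1: initial values.} Let $t\le0$ and $\|x-x^*\|\le R$. Then $\ell_y(x)\le\ell_y(x^*)+R\|v\|\le f^*+R\|v\|$. By \eqref{eq:bracket},
\begin{equation}\label{eq:init}
\Phi_i(t,x,y)\le R\|v\|-\tfrac12\rho(0)\|v\|^2-\varepsilon(0)\le\frac{R^2}{2\rho(0)}-\varepsilon(0)=0 .
\end{equation}

\emph{Step 2: variation of $W_j$.} We claim that if $\|v\|\le C$ and $0\le t<T$, then
\begin{equation}\label{eq:Wdot}
\partial_sW_j(s,y)\le\frac{\eta(t)\|v\|^2}{n\Delta}\qquad\text{for all }j\text{ and all }s\in[t-\Delta,t]\setminus\{0\}.
\end{equation}
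For $s<0$ the left side vanishes. For $s>0$, inequality \eqref{eq:bracket} and the inequality of arithmetic and geometric means give
\begin{align*}
\partial_sW_j(s,y)
&\le\frac{6\kappa M\eta_0r(s)\|v\|}{T}+\frac{\eta_0r(s)^2\|v\|^2}{4n\Delta}-\frac{37n\Delta\kappa^2M^2\eta_0}{T^2}\\
&\le\frac{\eta_0r(s)^2\|v\|^2}{2n\Delta}-\frac{n\Delta\kappa^2M^2\eta_0}{T^2}.
\end{align*}
Now use $r(s)^2\le2r(t)^2+2\Delta^2/T^2$, together with $\|v\|\le C\le nM$ and $\kappa\ge1$. This proves \eqref{eq:Wdot}.

\emph{Step 3: averaging over neighbors.} Let $0\le t<T$, and let $y$ maximize $\Phi_i(t,x,\cdot)$ for some $x\in\X$. Let $t_j\in[t-\delta,t]$ for all $j$, where $\delta\le\Delta$. By \eqref{eq:p}, Lemma \ref{le:key}(2) and \eqref{eq:Wdot},
\begin{align}
\sum_ja_{ij}\big(W_i(t,y)-W_j(t_j,y)\big)
&=\eta(t)\ip v{y_i-\bar y}+\sum_ja_{ij}\int_{t_j}^t\partial_sW_j(s,y)\,ds\notag\\
&\le\eta(t)\ip v{y_i}-\Big(1-\frac\delta\Delta\Big)\frac{\eta(t)\|v\|^2}{n}.\label{eq:avg}
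\end{align}

\emph{Step 4: the differential inequality.} Fix $T'<T$. By Lemma \ref{le:key}(2), the maximum defining $V_i$ can be restricted to tuples with $\|v\|\le C$. For these tuples, the increment of $\Phi_i(\cdot,x_i(\cdot),y)$ between $s$ and $t$ is at most $C\|x_i(t)-x_i(s)\|$ plus a fixed multiple of $|t-s|$. So $V_i$ is absolutely continuous on $[0,T']$.

Take $t\in(0,T')$ at which $V_i$ and $x_i$ are differentiable and \eqref{eq:alg} holds. Let $y$ be a maximizer at $t$, and put $t_j=t-\tau_{ij}(t)$. The function $V_i-\Phi_i(\cdot,x_i(\cdot),y)$ has a minimum at $t$, so
\[
\dot V_i(t)=\ip v{\dot x_i(t)}+\partial_tW_i(t,y).
\]
Since $\ell_y$ has gradient $v$,
\[
\ip v{x_j(t_j)-x_i(t)}\le V_j(t_j)-V_i(t)+W_i(t,y)-W_j(t_j,y).
\]
By Lemma \ref{le:key}, $\ip v{\alpha(t)g_i(t)+\nu_i(t)}\ge\beta\eta(t)\ip v{y_i}$. We substitute these bounds into \eqref{eq:alg}, and use \eqref{eq:avg} with $\delta=\tau$ and \eqref{eq:Wdot} with $s=t$. The result is
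\[
\dot V_i(t)\le\beta\sum_ja_{ij}\big(V_j(t_j)-V_i(t)\big)
+\frac{\eta(t)\|v\|^2}{n}\Big(\frac1\Delta-\beta\Big(1-\frac\tau\Delta\Big)\Big).
\]
The last factor is zero because $\beta\Delta=1+\beta\tau$. Thus \eqref{eq:sub} holds. By \eqref{eq:init} and Lemma \ref{le:max}, $V_i(t)\le0$ for all $t<T$.

\emph{Step 5: conclusion.} For $x\in\X$, choose $y_0=0$ and $y_j\in\partial f_j(x)$ for $j\ge1$. Then $\ell_y(x)=f(x)$ and $\|v\|\le C$. By \eqref{eq:bracket},
\begin{equation}\label{eq:end}
f(x)-f^*\le\max_y\Phi_i(t,x,y)+\varepsilon(t)+3\kappa MC\eta(t)+\tfrac12C^2\rho(t).
\end{equation}
Taking $x=x_i(t)$ and letting $t\uparrow T$ gives $f(x_i(T))-f^*\le\varepsilon(T)$, which is \eqref{eq:main}. Bound \eqref{eq:tuned} follows from $nM=HC$ and $9+37/3<22$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{ss:lower}

Choose nodes $i\ne l$ for which $H_{il}$ is largest. Then $Q:=H_{il}+H_{li}\ge H$. In all our instances, $f_j=0$ for $j\notin\{i,l\}$. Write \eqref{eq:alg} as
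\[
\dot x_j=\beta(m_j-x_j)+\psi_j,\qquad m_j(t)=\sum_ka_{jk}x_k(t-\tau)\in\X,\qquad \psi_j=-\alpha\nabla f_j-\nu_j .
\]
We call $\psi_j$ the net force on node $j$. All statements about forces below hold for almost every $t$. We use repeatedly that an absolutely continuous function has zero derivative almost everywhere on each of its level sets.

The function $s\mapsto\ip{\nu_j(t)}{x_j(s)}$ is largest at $s=t$, so $\ip{\nu_j}{\dot x_j}=0$. Also $\ip{\nu_j}{m_j-x_j}\le0$. Therefore
\begin{equation}\label{eq:nu}
\|\nu_j\|^2\le-\alpha\ip{\nu_j}{\nabla f_j}.
\end{equation}
In particular, $\psi_j=0$ for $j\notin\{i,l\}$.

\emph{A bound on the exchanged force.} Let $G$ vanish on $(-\infty,0)$, with $G(0)=1$ and $\dot G(t)=\beta(G(t-\tau)-G(t))$ for $t>0$. Then $G\ge0$. Put $\hat\psi_j=\int_0^TG(T-s)\psi_j(s)\,ds$. We claim that
\begin{equation}\label{eq:sum}
\sum_jx_j(T)=\hat\psi_i+\hat\psi_l ,
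\end{equation}
and that, for every vector $e$ with $|\ip ex|\le b$ on $\X$,
\begin{equation}\label{eq:current}
|\ip e{\hat\psi_i-\hat\psi_l}|\le nb\Lambda .
\end{equation}

Let $z$ and $\phi$ be the vectors with entries $\ip e{x_j}$ and $\ip e{\psi_j}$, and define $\hat\phi$ in the same way as $\hat\psi_j$. Then
\[
\dot z(t)=\beta\big(z(t-\tau)-z(t)\big)+\phi(t)-\beta(\I-\A)z(t-\tau).
\]
The initial history is zero, so variation of constants gives
\begin{equation}\label{eq:voc}
\hat\phi=z(T)+\beta(\I-\A)\hat z,\qquad \hat z=\int_0^TG(T-s)z(s-\tau)\,ds .
\end{equation}
Multiplying by $\one^T$ proves \eqref{eq:sum}, since $e$ is arbitrary.

The nondecreasing function $J(t)=\int_{-\infty}^tG$ satisfies $J(t)+\beta\int_{t-\tau}^tJ=t$ for $t\ge0$, as two integrations of the equation for $G$ show. Hence $(1+\beta\tau)J(T-\tau)\le T$. Since $z$ vanishes before time $0$,
\[
\beta|\hat z_j|\le\beta bJ(T-\tau)\le bT/\Delta .
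\]
Define $w_j=\big(2(H_{lj}-H_{ij})+H_{il}-H_{li}\big)/Q$. Then $w_i=1$ and $w_l=-1$, and the triangle inequality for hitting times gives $|w_j|\le1$. By \eqref{eq:hit}, $(\I-\A)\big(\Hb(\I-\A)+n\I\big)=0$, so each column of $\Hb(\I-\A)+n\I$ is constant. Subtracting row $i$ from row $l$, and using $\one^T(\I-\A)=0$, we find
\[
w^T(\I-\A)=\frac{2n}Q(e_i-e_l)^T .
\]
Multiplying \eqref{eq:voc} by $w^T$ now gives $|\hat\phi_i-\hat\phi_l|\le nb+4nbT/(Q\Delta)$. This proves \eqref{eq:current}.

\emph{Proof of (a).} Let $\X=[-R,R]$, $c=3C/7$ and $\gamma=1/(3\Lambda)\le1/3$. Consider the two instances
\[
f_i^\pm(x)=c(1\pm\gamma)x,\qquad f_l(x)=-cx .
\]
Their Lipschitz constants sum to at most $C$, and their solutions are $\mp R$. Whenever $x_j^+>x_j^-$, we have $\nu_j^+\ge0\ge\nu_j^-$, and so $\psi_j^+\le\psi_j^-$. Lemma \ref{le:max}, applied to $\max\{0,x_j^+-x_j^-\}$, shows that $x_j^+\le x_j^-$ at all times.

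By \eqref{eq:nu}, $\psi_i^\pm$ lies in $[-\alpha c(1\pm\gamma),0]$ and equals the left endpoint unless $x_i^\pm=-R$. Likewise $\psi_l^\pm$ lies in $[0,\alpha c]$ and equals $\alpha c$ unless $x_l^\pm=R$. We compare the forces in the two instances.
\begin{itemize}
\item If $x_i^->-R$, then $\psi_i^--\psi_i^+\le2\gamma\alpha c\le3\gamma|\psi_i^-|$. Otherwise $x_i^+=x_i^-=-R$, both velocities vanish, and $\psi_i^--\psi_i^+=\beta(m_i^+-m_i^-)\le0$.
\item If $x_l^+<R$, then $\psi_l^-\le\psi_l^+$. Otherwise $x_l^+=x_l^-=R$, and again $\psi_l^--\psi_l^+=\beta(m_l^+-m_l^-)\le0$.
\end{itemize}
Using \eqref{eq:sum}, the signs $\hat\psi_i^-\le0\le\hat\psi_l^-$, and \eqref{eq:current}, we get
\[
\sum_j\big(x_j^-(T)-x_j^+(T)\big)\le3\gamma|\hat\psi_i^-|\le3\gamma nR\Lambda=nR .
\]
Some node therefore has $x_j^-(T)-x_j^+(T)\le R$. Its errors in the two instances add up to
\[
c\gamma\big(x_j^+(T)+R\big)+c\gamma\big(R-x_j^-(T)\big)\ge c\gamma R .
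\]
One of them is at least $c\gamma R/2=CR/(14\Lambda)$.

\emph{Proof of (b).} In the plane of the two given vectors, choose orthonormal coordinates $(\xi,\zeta)$ in which they are proportional to $(\theta,1)$ and $(-\theta,1)$. Let $\X$ be defined by
\[
\theta|\xi|+|\zeta|\le\theta R .
\]
If $d>2$, complete the two vectors to a basis with elements $u$ of $\U$, and add the constraints $|\ip ux|\le2R$ for these elements. Put $c=C/3$ and $\gamma=\min\{\theta,1/(2\theta\Lambda)\}$, and let
\[
f_i=-c(\gamma\xi+\zeta),\qquad f_l=-c(\gamma\xi-\zeta).
\]
The Lipschitz constants sum to at most $2\sqrt2\,c\le C$. We have $f=-2c\gamma\xi$, and the point $(R,0)$ of the plane is a solution. While the added constraints are inactive, all forces lie in the plane, so the estimates stay in the plane and have norm at most $R$. The added constraints therefore never become active.

Where $\xi_j<0$, the normal $\nu_j$ lies in the cone generated by $(-\theta,\pm1)$, so $\psi_j^\xi\ge0$. Lemma \ref{le:max}, applied to $\max\{0,-\xi_j\}$, shows that $\xi_j\ge0$ at all times.

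We next show that $\psi_i^\xi\le\gamma\psi_i^\zeta$. The vector $h=(1,-\gamma)$ is orthogonal to $\nabla f_i$, so $\ip h{\psi_i}=-\ip h{\nu_i}$. This is zero in the interior of the rhombus. Three boundary cases remain.
\begin{itemize}
\item If $\xi_i>0$, then $\nu_i$ lies in the cone generated by $(\theta,\pm1)$. Hence $\ip h{\nu_i}\ge0$, because $\gamma\le\theta$.
\item At the corner $(0,-\theta R)$, the normal $\nu_i$ lies in the cone generated by $(\pm\theta,-1)$. Since $\gamma\theta\le1$, \eqref{eq:nu} forces $\nu_i=0$.
\item At the corner $(0,\theta R)$, the velocity vanishes and $\psi_i=-\beta(m_i-x_i)$. The vector $m_i-x_i$ has nonnegative $\xi$-component and nonpositive $\zeta$-component, so $\ip h{\psi_i}\le0$.
\end{itemize}
By symmetry, $\psi_l^\xi\le-\gamma\psi_l^\zeta$. Now \eqref{eq:sum} and \eqref{eq:current}, with $b=\theta R$, give
\[
\frac1n\sum_j\xi_j(T)\le\frac\gamma n\big(\hat\psi_i^\zeta-\hat\psi_l^\zeta\big)\le\gamma\theta R\Lambda\le\frac R2 .
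\]
Some node thus has error $2c\gamma(R-\xi_j(T))\ge c\gamma R$, as claimed. Since $\Lambda$ increases with the horizon, the mean of the $\xi_j$ is at most $R/2$ at every earlier time as well. This gives the statement on time averages. \qed

\section{Concluding Remarks}\label{sec:concl}

We have shown that the distributed gradient method attains the rate $1/T$ under bounded heterogeneous and time-varying delays, provided the problem has finitely many directions of curvature. For the continuous-time method with at least two nodes, finiteness of the direction set is also necessary for this worst-case rate. In particular, the exponent $1/2$ in \cite{DBS17} cannot be improved for general convex problems in dimension two or more. It can be doubled for scalar problems and for regression over a polytope with fixed features.

Our lower bounds concern Algorithm 1 and do not apply to all distributed methods. We have not determined the correct dependence on $\U$ for $d\ge3$, where the exponential bound of Proposition \ref{pr:fence}(c) may be far from the truth. Fixed curved objects, such as a ball constraint or a Euclidean norm penalty, lie outside Theorem \ref{th:upper}, and the best rate for them remains open.

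\begin{thebibliography}{99}\small
\bibitem{AF02} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem{B73} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{DCMM23} A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
\bibitem{DBS17} T. T. Doan, C. L. Beck, and R. Srikant. On the convergence rate of distributed gradient methods for finite-sum optimization under communication delays. arXiv:1708.03277, 2017.
\bibitem{DAW12} J. C. Duchi, A. Agarwal, and M. J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. \emph{IEEE Trans. Automat. Control} 57, 2012.
\bibitem{DI91} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35, 1991.
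\bibitem{E89} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111, 1989.
\bibitem{EHM21} M. Even, H. Hendrikx, and L. Massouli\'e. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.
\bibitem{G77} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13, 1977.
\bibitem{HCIL18} T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. \emph{IEEE Trans. Automat. Control} 63, 2018.
\bibitem{JXM14} D. Jakoveti\'c, J. Xavier, and J. M. F. Moura. Fast distributed gradient methods. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{K96} P. Krej\v{c}\'i. \emph{Hysteresis, Convexity and Dissipation in Hyperbolic Equations}. Gakk\=otosho, 1996.
\bibitem{LLZ20} G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Math. Program.} 180, 2020.
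\bibitem{NO09} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Trans. Automat. Control} 54, 2009.
\bibitem{NOP10} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. \emph{IEEE Trans. Automat. Control} 55, 2010.
\bibitem{SBBLM18} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291, 2018.
\bibitem{SLWY15} W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: an exact first-order algorithm for decentralized consensus optimization. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{WYDW26} H. Wu, C. Yin, Y. Dai, and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.
\bibitem{YL18} T. Yang and Q. Lin. RSG: beating subgradient method without smoothness and strong convexity. \emph{J. Mach. Learn. Res.} 19, 2018.
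\bibitem{ZG23} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Extension to discrete time}

Consider the method of \cite{NOP10} with integer delays $0\le\tau_{ij}(k)\le\tau$:
\begin{equation}\label{eq:disc}
m_i(k)=\sum_ja_{ij}x_j(k-\tau_{ij}(k)),\qquad
x_i(k+1)=P_\X\big[m_i(k)-\alpha(k)g_i(k)\big],
\end{equation}
where $g_i(k)\in\partial f_i(m_i(k))$. For $n=1$ and $\tau=0$ this is the projected subgradient method, and $H=1$.

\begin{theorem}
Let Assumptions \ref{as:conv}--\ref{as:net} hold with $\U$ finite, and let $\kappa$ be the radius of a fence for $\U$. Let $T\ge1$ be an integer and $\alpha(k)=\eta_0(1-k/T)^2$. Then iteration \eqref{eq:disc} satisfies \eqref{eq:main} with $\Delta=1+\tau$.
\end{theorem}

\begin{proof}
Put $V_i(k)=\max_y\Phi_i(k-1,x_i(k),y)$. By \eqref{eq:init}, $V_i(k)\le0$ for $k\le0$. Let $0\le k<T$, and suppose that all $V_j$ are nonpositive up to time $k$. Let $y$ maximize $\Phi_i(k,x_i(k+1),\cdot)$.

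We have $x_i(k+1)=m_i(k)-\eta(k)g_i(k)-\nu$ for some $\nu\in N_\X(x_i(k+1))$. Since $m_i(k)\in\X$, we also have $\|x_i(k+1)-m_i(k)\|\le\eta(k)C_i$. Lemma \ref{le:key}, with $x'=m_i(k)$, gives
\[
\ell_y(x_i(k+1))\le\ell_y(m_i(k))-\eta(k)\ip v{y_i}.
\]
Writing $k_j=k-\tau_{ij}(k)$, we obtain
\[
V_i(k+1)\le\sum_ja_{ij}V_j(k_j)+\sum_ja_{ij}\big(W_i(k,y)-W_j(k_j-1,y)\big)-\eta(k)\ip v{y_i}.
\]
By \eqref{eq:avg} with $\delta=\Delta$, the right side is nonpositive. Hence $V_i(T)\le0$ by induction. Apply \eqref{eq:end} with $t=T-1$ and $x=x_i(T)$. Since $C\le nM$ and $\Delta,\kappa\ge1$, its last two terms add up to at most $4n\Delta\kappa^2M^2\eta_0/T^2\le\varepsilon(T)-\varepsilon(T-1)$. So the error is at most $\varepsilon(T)$.
\end{proof}

\subsection{Equal Lipschitz constants}

The factor $H\ge n$ in Theorem \ref{th:lower} arises when two nodes carry the whole objective. If the constants $C_i$ are equal, $H$ can be replaced by a logarithmic multiple of $1/(1-\sigma_2)$, at the price of a term of order $T^{-2}$.

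\begin{theorem}
In the setting of Theorem \ref{th:upper}, suppose that $n\ge2$, $\sigma_2<1$, and $C_i=C/n$ for all $i$. Put $L=(4+\ln n)/(1-\sigma_2)$ and redefine $M=LC/n$. Then \eqref{eq:main} holds after adding $3\eta_0(n\Delta C)^2L^3/T^2$ to its right side.
\end{theorem}

\begin{proof}
Use $p_i=\sum_{j\ge1}Z_{ij}y_j$, with $\Z$ from Section \ref{sec:alg}. We have $(\I-\A)\Z=\I-\one\one^T/n$ and
\[
\sum_j|Z_{ij}|\le\sum_{k\ge0}\min\{2,\sqrt n\,\sigma_2^k\}\le L-1 .
\]
So \eqref{eq:p} and $C\le nM$ still hold. The columns of $\Z$ sum to zero, so $Z_{ii}=n^{-2}\sum_jH_{ji}$, and thus $0\le Z_{ii}\le L$.

Add the constant $6\eta_0(n\Delta)^2L^3/T^2$ to $\rho(t)$. The maximum of $Lr^2-Tr^3/(6n\Delta)$ over $r\ge0$ is $16(n\Delta)^2L^3/(3T^2)$, so now $\rho\ge L\eta$ at all times.

In the proof of Lemma \ref{le:key}, the smooth term $\eta\ip v{p_i}$ has the additional derivative $\eta Z_{ii}v$ with respect to $y_i$. The first-order condition gives $q\in\X$ and $y_0\in N_\X(q)$, with $q$ defined as in \eqref{eq:q}. It also gives $y_i\in\partial f_i(q')$, where $q'=q+\eta Z_{ii}v$.

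If $\ip uv>0$, then \eqref{eq:margin} and $\rho\ge\eta Z_{ii}$ yield $\ip u{q'}<\ip u{x'}$. If $\ip uv\le0$, then $\ip u{q'}\le\ip uq$. Hence $q'\in\X$, and Lemma \ref{le:mono}(b) applies to $x'$ and $q'$. So Lemma \ref{le:key} remains valid. Steps 1--4 of Section \ref{ss:upper} hold as before, since increasing $\rho(0)$ only helps in \eqref{eq:init}. In \eqref{eq:end}, the term $C^2\rho(T)/2$ is the stated addition.
\end{proof}

\end{document}
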